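\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sep}{\mathrm{sep}}

\headers{Sharp Bounds for Tensor-Product Preconditioners}{}

\title{Sharp Worst-Case Bounds for Sums of Tensor-Product Solvers
  as Preconditioners for the Schr\"odinger Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well tensor-product solvers can precondition
$-\Delta+V_1+V_2$, where $V_1\ge0$ is separable, $-\Delta+V_1\ge1$, and
$0\le V_2\le\Theta$. The discretization uses conforming $Q^k$ elements on a
uniform dyadic mesh with $h\le\Theta^{-1/2}$. In the worst case over $V_2$,
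the best separable operator gives a condition number of order $\Theta$, the
same as $-\Delta+V_1$. The best single solve, with arbitrary per-axis
transforms and arbitrary positive multipliers, gives order $\Theta^{1/2}$.
In dimension $d\ge3$, the best sum of $r$ solves with nonnegative multipliers
gives order $\Theta^{(d-2)/(2d-2)}$ for every $r\ge2$. Thus two solves reach
$\Theta^{1/4}$ in 3D, and adding more does not improve this order. The upper
bounds are attained by explicit preconditioners. The constants depend only on
$d$ and, for the lower bounds, on the size of $V_1$ on one unit cube. The last
lower bound comes from an entanglement witness for the Green's matrix of a
lattice of small obstacles.
\end{abstract}

\begin{keywords}
tensor-product solver, fast diagonalization, Schr\"odinger operator,
preconditioning, lower bounds, multilevel methods
\end{keywords}

\begin{AMS}
65F08, 65N22, 65N30, 65N55, 35J10
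\end{AMS}

\section{Introduction}
\label{sec:intro}

A separable elliptic operator on a Cartesian mesh can be inverted by a
transform along each axis, a pointwise multiplication, and a backward
transform~\cite{LynchRiceThomas}. Such solvers have long served as
preconditioners for non-separable problems~\cite{ConcusGolub}. Liu and
Zhang~\cite{LiuZhang} recently applied this approach to the Schr\"odinger
operator $-\Delta+V_1+V_2$ with a separable $V_1$, in three to nine dimensions
on one GPU. For bounded $V_2$, they proved that the preconditioner
$(-\Delta+V_1)^{-1}$ gives a bounded condition number and a clustered
spectrum, uniformly in the mesh size and, for confining $V_1$, in the domain
size~\cite[Theorems~3.4 and~3.5]{LiuZhang}. These bounds grow with $V_2$. If
$-\Delta+V_1\ge1$ and $0\le V_2\le\Theta$, their estimate gives the condition
number bound $1+\Theta$.

In this paper, we find how far this dependence on $\Theta$ can be improved.
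There are three natural ways to try. One can choose a better separable
operator. One can use transforms and multipliers that come from no separable
operator, which leaves the cost of a solve unchanged. Finally, one can add up
several solves. Table~\ref{tab:summary} gives the exact order of the best
worst-case condition number in each case (Theorem~\ref{thm:main}). The results
hold for $V_1\ge0$ and for conforming $Q^k$ elements with exact integration,
as in the analysis of~\cite{LiuZhang}, on uniform dyadic meshes with
$h\le\Theta^{-1/2}$. They are uniform in the mesh size, the polynomial degree,
the domain size and the number of solves.

\begin{table}[ht]\centering
\caption{Order of the best condition number in the worst case over
$0\le V_2\le\Theta$, under the assumptions of Section~\ref{sec:setting}.
The preconditioner may depend on $V_2$ in any way.}
\label{tab:summary}
{\small
\begin{tabular}{@{}llllll@{}}
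\toprule
Preconditioner & $d\ge3$ & 3D & 4D & 6D & 9D\\
\midrule
Inverse of a separable operator & $\Theta$ & $\Theta$ & $\Theta$ & $\Theta$ & $\Theta$\\
One general solve & $\Theta^{1/2}$ & $\Theta^{1/2}$ & $\Theta^{1/2}$ & $\Theta^{1/2}$ & $\Theta^{1/2}$\\
Sum of $r$ solves, any $r\ge2$ & $\Theta^{(d-2)/(2d-2)}$ & $\Theta^{1/4}$ & $\Theta^{1/3}$ & $\Theta^{2/5}$ & $\Theta^{7/16}$\\
\bottomrule
\end{tabular}}
\end{table}

The first row shows that the preconditioner of~\cite{LiuZhang} has the optimal
worst-case order among separable operators. The last row is our main result.
Its upper bound is attained by one separable solve plus a multilevel diagonal
correction, whose weights are computed from local integrals of the potential
(Theorem~\ref{thm:two}). In 3D, this lowers the standard iteration bound for
the preconditioned conjugate gradient (PCG) method from $O(\Theta^{1/2})$ to
$O(\Theta^{1/8})$ per digit. The matching lower bound holds for one explicit
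periodic potential, however many solves are added. On a large enough box, its
exponent is unchanged if a fixed number of outlier eigenvalues is discarded
(Theorem~\ref{thm:lattice}). In 3D and 4D, it holds up to a logarithmic factor
even if solves may be subtracted (Theorem~\ref{thm:signed}). The lower bounds
concern eigenvalue ratios and not iteration counts. They do not cover products
of solves, or non-separable pointwise scalings such as the one
in~\cite{AntoineLevittTang}.

Among earlier work, Kronecker approximations of a matrix or its inverse in the
Frobenius norm are constructed in~\cite{VanLoanPitsianis,Voet}. The closest
negative results that we know of concern matrix algebra preconditioners for
multilevel Toeplitz systems~\cite{SerraTyrtyshnikov,Noutsos}, and separable
preconditioners for diffusion with mixed
derivatives~\cite[Appendix~B]{Torrente}. Multilevel preconditioners are robust
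to jumps in the potential when the coarsest mesh resolves the jumps and the
coarsest problem is solved exactly~\cite{KolevXuZhu}. Here the potential is
arbitrary, and there is no non-separable coarse solve. We are not aware of
earlier lower bounds that allow arbitrary transforms and arbitrarily many
solves.

Several ingredients of the proofs come from elsewhere. Our obstacle lattice
has the critical scaling of Cioranescu and Murat~\cite{CioranescuMurat}. In
the language of quantum information, a sum of solves is an unnormalized
separable state, and we borrow the ideas of an entanglement
witness~\cite{Horodecki} and of partial transposition~\cite{Peres}. The
multilevel correction is a reweighted form of multilevel diagonal
scaling~\cite{BPX,ZhangMDS}. It omits coarse basis functions near obstacles,
as Kornhuber and Yserentant do near unresolved
boundaries~\cite{KornhuberYserentant}, and selects them by a stopping rule of
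Fefferman--Phong type~\cite{Fefferman}.

Section~\ref{sec:setting} defines the classes of preconditioners and states
the main theorem. Section~\ref{sec:one} treats a single solve.
Section~\ref{sec:lower} proves the lower bound for sums of solves, and
Section~\ref{sec:two} shows that two solves attain it.
Section~\ref{sec:conclusion} lists what remains open.

\section{Tensor-product solvers as preconditioners for $-\Delta+V$}
\label{sec:setting}

\subsection{Discretization and assumptions}

Let $\Omega=(-L,L)^d$, where $d\ge2$ and $L\ge1$ is an integer. Let
$Y_h\subset H^1_0(-L,L)$ consist of the continuous piecewise polynomials of
degree $k\ge1$ on the uniform mesh of size
$h\in\{1,\frac12,\frac14,\dots\}$. The $Q^k$ finite element space is
$X_h=Y_h\otimes\cdots\otimes Y_h$. We write $n=\dim Y_h$ and $N=n^d$.
With $\|\cdot\|$ and $(\cdot,\cdot)$ the $L^2$ norm and inner product, set
\[
  V=V_1+V_2,\qquad
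  \|u\|_A^2=\int_\Omega\bigl(|\nabla u|^2+V_1u^2\bigr),\qquad
  a(u)=\|u\|_A^2+\int_\Omega V_2u^2 .
\]
We identify $u\in X_h$ with its vector of nodal values, and define the
symmetric matrix $H$ by $a(u)=u^THu$. All integrals are exact.

\begin{description}[nosep]
\item[\textbf{Assumption~I}] (used throughout):
  $V_1=\sum_{i=1}^d f_i(x_i)$ with $0\le f_i\in L^\infty(-L,L)$, and
  $\|u\|\le\|u\|_A$ on $H^1_0(\Omega)$. Moreover $0\le V_2\le\Theta$, where
  $\Theta\ge1$ and $h\le\Theta^{-1/2}$.
\item[\textbf{Assumption~II}] (used for lower bounds):
  $V_1\le B$ on $(0,1)^d$.
\end{description}
For example, the harmonic trap $V_1=|x|^2$ is allowed for every $L$, with
$B=d$.

\subsection{Three classes of preconditioners}

\begin{definition}[Tensor-product solves]
\label{def:solve}
A \emph{solve} is a matrix
\begin{equation}\label{eq:solve}
  T\,\mathrm{diag}(p)\,T^T=\sum_{\alpha}p_\alpha\,\phi_\alpha\phi_\alpha^T,
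  \qquad T=T_1\otimes\cdots\otimes T_d,\qquad
  \phi_\alpha=\phi^1_{\alpha_1}\otimes\cdots\otimes\phi^d_{\alpha_d}.
\end{equation}
Here $\alpha\in\{1,\dots,n\}^d$, each $T_i$ is a real $n\times n$ matrix with
columns $\phi^i_1,\dots,\phi^i_n\in Y_h$, and the multipliers $p_\alpha\ge0$
are arbitrary. Define:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $\cP_r$, the set of positive definite sums of $r$ solves;
\item $\cP_\sep\subset\cP_1$, the set of positive definite solves with
  $1/p_\alpha=\Lambda^1_{\alpha_1}+\cdots+\Lambda^d_{\alpha_d}$ for some real
  numbers $\Lambda^i_j$.
\end{enumerate}
\end{definition}

A solve acts on load vectors and costs $O(N^{1+1/d})$ operations. By
simultaneous diagonalization, $\cP_\sep$ contains the inverse of every
positive definite matrix
$\sum_iM_1\otimes\cdots\otimes A_i\otimes\cdots\otimes M_d$ with symmetric
$A_i$ and symmetric positive definite $M_i$. In particular, it contains the
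preconditioner of~\cite{LiuZhang} for every choice of the separable potential.

Let $\lambda_1\le\cdots\le\lambda_N$ be the eigenvalues of $PH$, and let
$\kappa(PH)=\lambda_N/\lambda_1$. For fixed $V_1$, $L$, $h$ and $k$, define
\[
  \cK_r(\Theta)=\sup_{0\le V_2\le\Theta}\ \inf_{P\in\cP_r}\kappa(PH),
\]
and define $\cK_\sep(\Theta)$ in the same way. Below, $c$ and $C$ are positive
constants that depend only on $d$ in upper bounds, and only on $d$ and $B$ in
lower bounds. We write $x\asymp y$ for $cy\le x\le Cy$.

\begin{theorem}[Optimal condition numbers]
\label{thm:main}
Let $\gamma=\frac{d-2}{2d-2}$. Under Assumptions~I and~II:
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Separable operators.}
  $c\,\Theta\le\cK_\sep(\Theta)\le1+\Theta$.
\item \textbf{One solve.}
  $c\,\Theta^{1/2}\le\cK_1(\Theta)\le C\,\Theta^{1/2}$.
\item \textbf{Two or more solves.} If $d\ge3$, then
  $c\,\Theta^\gamma\le\cK_r(\Theta)\le C\,\Theta^\gamma$ for all $r\ge2$.
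\end{enumerate}
The upper bounds need only Assumption~I.
\end{theorem}

The upper bound in (i) follows from
$\|u\|_A^2\le a(u)\le(1+\Theta)\|u\|_A^2$. The other bounds follow from
Theorems~\ref{thm:one_lower}, \ref{thm:one_upper}, \ref{thm:lattice}
and~\ref{thm:two}. Since $1\le\cK_r\le\cK_\sep\le1+\Theta$, there is nothing
to prove for bounded $\Theta$. \emph{From now on, $\Theta$ exceeds a
sufficiently large constant depending only on $d$.} All auxiliary dyadic
meshes below then have size at least $2h$, so their finite element spaces are
contained in $X_h$.

For a positive definite $P$ we write $b(u)=u^TP^{-1}u$. The number
$\kappa(PH)$ is the least $\kappa$ such that
\begin{equation}\label{eq:equiv}
  a(u)\le b(u)\le\kappa\,a(u),\qquad u\in X_h,
\end{equation}
holds after multiplying $P$ by a positive constant. If $P\in\cP_1$, then the
$\phi_\alpha$ form a basis of $X_h$, all $p_\alpha$ are positive, and
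\begin{equation}\label{eq:diag}
  b\Bigl(\sum_\alpha c_\alpha\phi_\alpha\Bigr)=\sum_\alpha c_\alpha^2/p_\alpha .
\end{equation}

\section{Preconditioning with one solve}
\label{sec:one}

In this section, $\ell$ is the power of two with
$\Theta^{-1/4}\le\ell<2\Theta^{-1/4}$.

\subsection{Test potentials}

Let $I_j=(\frac j4,\frac{j+1}4)$ for $j=0,1,2$. Both potentials depend only on
$x_1$ and $x_2$.

\smallskip\noindent\emph{(a) Three diagonal blocks:}
\begin{equation}\label{eq:blocks}
  V_2=\Theta\sum_{j=0}^2\mathbf 1_{I_j}(x_1)\,\mathbf 1_{I_j}(x_2).
\end{equation}

\noindent\emph{(b) Two staggered gratings and an empty slab:}
\begin{equation}\label{eq:gratings}
  V_2=\Theta\sum_{j=0}^2\mathbf 1_{S_j}(x_1)\,\mathbf 1_{I_j}(x_2),
\end{equation}
where $S_0=\emptyset$, $S_1=\ell\Z+[0,\frac\ell4]$ and
$S_2=\ell\Z+[\frac\ell2,\frac{3\ell}4]$.

\subsection{Lower bounds}

\begin{theorem}[Limits of one solve]
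\label{thm:one_lower}
Under Assumptions~I and~II:
\begin{enumerate}[label=\upshape(\roman*)]
\item For the potential~\eqref{eq:blocks}, every $P\in\cP_\sep$ has
  $\kappa(PH)\ge c\,\Theta$.
\item For the potential~\eqref{eq:gratings}, every $P\in\cP_1$ has
  $\kappa(PH)\ge c\,\Theta^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $P$ as in~\eqref{eq:equiv}. Let $\chi_j$ be the hat function with
support $\overline{I_j}$, and let $w_j$ be
$\chi_j(x_2)\chi_0(x_3)\cdots\chi_0(x_d)$ scaled to unit $L^2$ norm. The
coefficients of $v\otimes w$ in the basis $\phi_\alpha$ are the products of
the coefficients of $v$ and those of $w$.

\medskip\noindent\emph{Part~\textup{(i)}.}
By~\eqref{eq:diag} and the additive form of $1/p_\alpha$, there are quadratic
forms $q_1,\dots,q_4$ with $b(v\otimes w)=q_1(v)q_2(w)+q_3(v)q_4(w)$. Hence
the $3\times3$ matrix with entries $b(\chi_i\otimes w_j)$ is singular.
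By~\eqref{eq:equiv}, its diagonal entries are at least
$\Theta\|\chi_j\|^2=\Theta/12$, and its other entries lie in $[0,C\kappa]$.
A singular matrix is not strictly diagonally dominant, so
$2C\kappa\ge\Theta/12$.

\medskip\noindent\emph{Part~\textup{(ii)}.}
For $y=\sum_ic_i(y)\phi^1_i\in Y_h$, put $b_j(y)=b(y\otimes w_j)$.
By~\eqref{eq:diag}, these three forms are diagonal in the same basis:
$b_j(y)=\sum_i\beta_{j,i}\,c_i(y)^2$ with $\beta_{j,i}>0$.
From~\eqref{eq:equiv} we get
\begin{align}
  b_j(y)&\ge\|y'\|^2+\Theta\|\mathbf 1_{S_j}y\|^2
     &&\text{for all }y\in Y_h,\label{eq:bj_low}\\
  b_j(y)&\le C\kappa\,(\|y'\|^2+\|y\|^2)
     &&\text{if $y=0$ on $S_j$ and outside $(0,1)$.}\label{eq:bj_up}
\end{align}

Let $v$ be the hat function with support $[0,1]$. Let $v_1$ be the piecewise
linear function on the mesh of size $\ell/4$ that equals $v$ at the nodes in
$S_2$ and vanishes at the other nodes. Put $v_2=v-v_1$. Then $v_j=0$ on $S_j$,
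$|v_j|\le1$ and $|v_j'|\le4/\ell$ for $j=1,2$. Thus~\eqref{eq:bj_up} gives
$b_0(v)\le C\kappa$ and $b_j(v_j)\le C\kappa\ell^{-2}$.

Now split $v$ in a second way, along the basis:
\[
  y_1=\sum_{i:\ \beta_{1,i}\le\beta_{2,i}}c_i(v)\,\phi^1_i,\qquad y_2=v-y_1 .
\]
Then $b_0(y_j)\le b_0(v)\le C\kappa$. Since $c_i(v)=c_i(v_1)+c_i(v_2)$, we
also have
\[
  b_1(y_1)+b_2(y_2)=\sum_i\min\{\beta_{1,i},\beta_{2,i}\}\,c_i(v)^2
  \le2b_1(v_1)+2b_2(v_2)\le C\kappa\ell^{-2}.
\]
By~\eqref{eq:bj_low}, it follows that $\|y_j'\|^2\le C\kappa$ and
$\|\mathbf 1_{S_j}y_j\|^2\le C\kappa\ell^{-2}\Theta^{-1}$ for $j=1,2$.
The set $S_j$ fills a quarter of each period of length $\ell$, so the
fundamental theorem of calculus on each period gives
\[
  \|y_j\|^2\le8\|\mathbf 1_{S_j}y_j\|^2+2\ell^2\|y_j'\|^2
  \le C\kappa\,\Theta^{-1/2}.
\]
Since $\|y_1+y_2\|^2=\|v\|^2=1/3$, we conclude that
$\kappa\ge c\,\Theta^{1/2}$.
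\end{proof}

\subsection{A single solve of optimal order}

The exponent $1/2$ is attained by replacing the low eigenvectors on each axis
with hat functions.

\begin{theorem}[One solve attains $\Theta^{1/2}$]
\label{thm:one_upper}
Under Assumption~I, there is $P\in\cP_1$ with $\kappa(PH)\le C\,\Theta^{1/2}$.
Its transforms $T_i$ depend on $V_2$ only through the bound $\Theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: A coarse space on each axis.}
Fix an axis, write $f=f_i$, and let $\|v\|_f^2=\int(v'^2+fv^2)$. For
$z\in\ell\Z\cap(-L,L)$, let $\varphi_z$ be the hat function on
$\omega_z=(z-\ell,z+\ell)$. We \emph{keep} $z$ if $\int_{\omega_z}f\le1/\ell$,
and we let $Z$ be the span of the kept hat functions. For $v\in Z$, Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
  \int fv^2\le\sum_{z\text{ kept}}v(z)^2\int_{\omega_z}f,
  \qquad\text{and hence}\qquad \|v\|_f\le C\ell^{-1}\|v\| .
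\end{equation}
For $v\in Y_h$ and $x\in\omega_z$ we have
$v(z)^2\le2v(x)^2+2\ell\int_{\omega_z}v'^2$. Integrating over $\omega_z$
against a suitable multiple $\theta f$, $0<\theta\le1$, yields
\begin{equation}\label{eq:node}
  v(z)^2\min\Bigl\{\frac1\ell,\int_{\omega_z}f\Bigr\}
  \le2\int_{\omega_z}(v'^2+fv^2).
\end{equation}
The function $\tilde v=\sum_{z\text{ kept}}v(z)\varphi_z$ therefore satisfies
$\ell^{-1}\|v-\tilde v\|+\|\tilde v\|_f\le C\|v\|_f$. Indeed, the full nodal
interpolant $I_\ell v$ satisfies
$\ell^{-1}\|v-I_\ell v\|+\|(I_\ell v)'\|\le2\|v'\|$, the omitted nodes satisfy
$\ell^{-1}\sum v(z)^2\le4\|v\|_f^2$ by~\eqref{eq:node}, and
$\int f\tilde v^2\le4\|v\|_f^2$ by~\eqref{eq:jensen} and~\eqref{eq:node}.
Let $\pi$ be the $L^2$ projection onto $Z$. Writing
$\pi v=\tilde v+\pi(v-\tilde v)$ and using~\eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:proj}
  \ell^{-1}\|v-\pi v\|+\|\pi v\|_f\le C\|v\|_f,\qquad v\in Y_h .
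\end{equation}

\noindent\emph{Step 2: The transforms.}
Form a basis $\phi_j$ of $Y_h$ from two families. The first consists of the
functions $\ell^{-1/2}\varphi_z$ with $z$ kept, for which we set
$\Lambda_j=\ell^{-2}$. The second is a basis of $Y_h\cap Z^\perp$ that is
orthonormal in $L^2$ and orthogonal for $\|\cdot\|_f$, for which we set
$\Lambda_j=\|\phi_j\|_f^2$. By~\eqref{eq:jensen} and~\eqref{eq:proj}, every
$v=\sum_jc_j\phi_j$ satisfies
\[
  \|v\|^2\asymp\sum_jc_j^2,\qquad
  \|v\|_f^2+\ell^{-2}\|v\|^2\asymp\ell^{-2}\|\pi v\|^2+\|v-\pi v\|_f^2
  \asymp\sum_j\Lambda_jc_j^2 .
\]
Do this on each axis, and put $\Lambda_\alpha=\sum_i\Lambda^i_{\alpha_i}$.
Kronecker products preserve inequalities between positive semidefinite
matrices, so $u=\sum_\alpha c_\alpha\phi_\alpha$ satisfies
\begin{equation}\label{eq:riesz}
  \|u\|^2\asymp\sum_\alpha c_\alpha^2,\qquad
  \|u\|_A^2+\ell^{-2}\|u\|^2\asymp\sum_\alpha\Lambda_\alpha c_\alpha^2 .
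\end{equation}
Call $\alpha$ \emph{coarse} if all $d$ factors of $\phi_\alpha$ are in the
first family. The coarse part of $u$ is
$u_0=(\pi_1\otimes\cdots\otimes\pi_d)u$. With $u_1=u-u_0$,
\eqref{eq:proj} gives
\begin{equation}\label{eq:split}
  \|u_0\|_A+\|u_1\|_A+\ell^{-1}\|u_1\|\le C\|u\|_A .
\end{equation}

\noindent\emph{Step 3: The multipliers.}
Define
\[
  1/p_\alpha=
  \begin{cases}
    \ell^{-2}+\ell^{-d/2}\int_\Omega V_2\,\phi_\alpha&\text{if $\alpha$ is coarse},\\
    \ell^{-2}\Lambda_\alpha&\text{otherwise}.
  \end{cases}
\]
Let $I_\ell$ now denote multilinear interpolation on the mesh of size $\ell$.
By~\eqref{eq:diag} and~\eqref{eq:riesz},
\begin{equation}\label{eq:b_one}
  b(u)\asymp\ell^{-2}\|u_0\|^2+\int_\Omega V_2\,I_\ell(u_0^2)
  +\ell^{-2}\|u_1\|_A^2+\ell^{-4}\|u_1\|^2 .
\end{equation}
At a point of a cell $Q$, the difference $I_\ell(u_0^2)-u_0^2$ is a weighted
variance of the corner values of $u_0$. It thus lies between $0$ and
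$C\ell^{2-d}\int_Q|\nabla u_0|^2$, and
\begin{equation}\label{eq:lump}
  \int_\Omega V_2u_0^2\le\int_\Omega V_2\,I_\ell(u_0^2)
  \le\int_\Omega V_2u_0^2+C\Theta\ell^2\|\nabla u_0\|^2 .
\end{equation}
We have $\Theta\asymp\ell^{-4}$, and $\|u_0\|_A^2\le C\ell^{-2}\|u_0\|^2$
by~\eqref{eq:riesz}. Hence $a(u)\le2a(u_0)+2a(u_1)\le Cb(u)$. Conversely,
insert~\eqref{eq:split} and~\eqref{eq:lump} in~\eqref{eq:b_one}, together with
$\|u_0\|\le\|u\|\le\|u\|_A$ and
$\int V_2u_0^2\le2\int V_2u^2+2\Theta\|u_1\|^2$. This gives
$b(u)\le C\ell^{-2}a(u)\le C\Theta^{1/2}a(u)$.
\end{proof}

\section{A lower bound for any number of solves}
\label{sec:lower}

From here on, $d\ge3$. For an integer $t\ge1$, define
\begin{equation}\label{eq:scales}
  s=2^{-(d-2)t},\qquad\rho=2^{-dt},\qquad J=2t,\qquad K=s^{-2},\qquad
  \Theta_t=K\rho^{-2}=16^{(d-1)t}.
\end{equation}
These numbers satisfy
\begin{equation}\label{eq:relations}
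  s=2^J\rho,\qquad s^d=\rho^{d-2},\qquad K=2^{J(d-2)}=\Theta_t^\gamma,\qquad
  \rho\ge\Theta_t^{-3/8}.
\end{equation}

\subsection{A lattice of small obstacles}

Take the largest $t$ with $\Theta_t\le\Theta$, so that
$K\asymp\Theta^\gamma$. Let $S=s\Z+[0,\rho]$ and
\begin{equation}\label{eq:lattice}
  V_2=\Theta_t\prod_{i=1}^d\mathbf 1_S(x_i).
\end{equation}
The obstacles are cubes of side $\rho$ with spacing $s$. Because
$s^d=\rho^{d-2}$, a function can vanish on all of them at bounded energy per
unit volume. A product function cannot. It must either be sizable on the
obstacles or vary on the scale $s$ along one axis, and both options cost about
$K$. The next lemma expresses this in a form that survives summation.

For $g\in L^2(\Omega)$, let $\hat g$ be its load vector, defined by
$\hat g^Tu=(g,u)$. We write
\[
  \|g\|_P^2=\hat g^TP\hat g,\qquad
  \|g\|_*^2=\hat g^TH^{-1}\hat g=\sup_{0\ne u\in X_h}\frac{(g,u)^2}{a(u)} .
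\]
Let $\mu=(s/\rho)\mathbf 1_S$, which has mean one over each period. Given
bounded functions $g_1,\dots,g_d$ of one variable, define
\begin{equation}\label{eq:loads}
  g=\prod_{i=1}^dg_i(x_i),\qquad F=g\prod_{i=1}^d\mu(x_i),\qquad
  G_i=g\,\bigl(\mu(x_i)-1\bigr).
\end{equation}

\begin{lemma}
\label{lem:witness}
Every sum $P$ of solves satisfies
\begin{equation}\label{eq:witness}
  \|g\|_P^2\le4\|F\|_P^2+4d^2\sum_{i=1}^d\|G_i\|_P^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are linear in $P$, so by~\eqref{eq:solve} we may take
$P=\phi\phi^T$ with $\phi=\phi^1\otimes\cdots\otimes\phi^d$. Put
$\xi_i=\int g_i\phi^i$ and $\eta_i=\int g_i(\mu-1)\phi^i$. Then
\[
  (g,\phi)=\prod_i\xi_i,\qquad(F,\phi)=\prod_i(\xi_i+\eta_i),\qquad
  (G_i,\phi)=\eta_i\prod_{j\ne i}\xi_j .
\]
If $|\eta_i|\le|\xi_i|/(2d)$ for all $i$, then
$|(F,\phi)|\ge(1-\frac1{2d})^d|(g,\phi)|\ge\frac12|(g,\phi)|$. Otherwise,
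$|(g,\phi)|\le2d\,|(G_i,\phi)|$ for some $i$.
\end{proof}

The Green's matrix $H^{-1}$ violates~\eqref{eq:witness} by a factor of
order $K$.

\begin{lemma}
\label{lem:green}
Let $1\le R\le L$ be an integer, and let $V_1\le B$ on
$(0,R)\times(0,1)^{d-1}$. Let $g_1$ be constant between consecutive integers,
vanish outside $(0,R)$, and have unit $L^2$ norm. Let $g_i=\mathbf 1_{(0,1)}$
for $i\ge2$. Then, for the potential~\eqref{eq:lattice},
\[
  \|F\|_*^2\le1/K,\qquad\|G_i\|_*^2\le1/K,\qquad\|g\|_*^2\ge c .
\]
\end{lemma}

\begin{proof}
The function $F$ is supported on the obstacles, and
$\|F\|^2=(s/\rho)^d=\rho^{-2}$. Hence
$(F,u)^2\le\rho^{-2}\Theta_t^{-1}a(u)=a(u)/K$.

The primitive $\nu(x)=\int_0^x(\mu-1)$ satisfies $|\nu|\le s$ and vanishes at
the integers, which are the only jump points of $g_i$. Therefore
$G_i=\partial_i(g\,\nu(x_i))$, and $(G_i,u)^2\le s^2\|\nabla u\|^2\le a(u)/K$.

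Finally, let $\psi=g\prod_i2\,\mathrm{dist}(x_i,\Z)$. This function is
continuous and piecewise multilinear on the mesh of size $\rho$, with
$(g,\psi)=2^{-d}$ and $\|\psi\|_A\le C$. Each obstacle is a cell of this mesh.
Let $\zeta$ be the piecewise multilinear function that equals $\psi$ at the
corners of the obstacles and vanishes at the other nodes. There are
$2^ds^{-d}$ corners per unit cube, so the squares of the nodal values of
$\zeta$ sum to at most $2^ds^{-d}$. By~\eqref{eq:relations},
\[
  \|\nabla\zeta\|^2\le C_d\,\rho^{d-2}s^{-d}=C_d,\qquad
  \|\zeta\|^2\le C_d\,\rho^ds^{-d}=C_d\,\rho^2,
\]
where $C_d$ depends only on $d$. The function $u=\psi-\zeta\in X_h$ vanishes
on the obstacles and outside $(0,R)\times(0,1)^{d-1}$, so $a(u)\le C$. Also
$(g,u)\ge2^{-d}-\|\zeta\|\ge2^{-d-1}$, since $\Theta$ is large.
\end{proof}

\begin{theorem}[Lower bound for sums of solves]
\label{thm:lattice}
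Under Assumption~I, let $d\ge3$ and let $m\ge0$ be an integer. Suppose that
$R=(d+2)m+1\le L$ and that $V_1\le B$ on $(0,R)\times(0,1)^{d-1}$. For the
potential~\eqref{eq:lattice}, every $r\ge1$ and every $P\in\cP_r$, the
eigenvalues of $PH$ satisfy
\[
  \lambda_{N-m}/\lambda_{m+1}\ge c\,\Theta^\gamma .
\]
In particular, $\kappa(PH)\ge c\,\Theta^\gamma$ under Assumptions~I and~II.
\end{theorem}

\begin{proof}
Let $u_1,\dots,u_N$ be $H$-orthonormal eigenvectors of $PH$. Then
$P=\sum_j\lambda_ju_ju_j^T$ and $H^{-1}=\sum_ju_ju_j^T$. The functions
in~\eqref{eq:loads} depend linearly on the $R$ values of $g_1$. Since
$R>(d+2)m$, we can choose $g_1$ as in Lemma~\ref{lem:green} so that
\[
  (g,u_j)=0\quad(j\le m),\qquad
  (F,u_j)=(G_1,u_j)=\cdots=(G_d,u_j)=0\quad(j>N-m).
\]
Lemmas~\ref{lem:witness} and~\ref{lem:green} now give
\[
  c\,\lambda_{m+1}\le\|g\|_P^2
  \le\lambda_{N-m}\Bigl(4\|F\|_*^2+4d^2\sum_i\|G_i\|_*^2\Bigr)
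  \le\frac{4+4d^3}K\,\lambda_{N-m}.
\]
\end{proof}

\begin{remark}[Methods covered by the bound]
The theorem applies to every positive definite sum of Kronecker products of
$d$ positive semidefinite $n\times n$ matrices. Examples include positive
functions of separable operators, multilevel diagonal scaling on nested tensor
grids with any nonnegative weights, additive Schwarz methods on boxes with
separable local operators, and sums of these.
\end{remark}

\subsection{Multipliers of either sign in 3D and 4D}

Lemma~\ref{lem:witness} uses $p_\alpha\ge0$. In low dimensions, the symmetry
of the factors is almost enough.

\begin{theorem}[Sums and differences of solves]
\label{thm:signed}
Under Assumptions~I and~II, let $d\in\{3,4\}$. Let $P$ be positive definite
and a sum of Kronecker products of $d$ real symmetric $n\times n$ matrices.
For the potential~\eqref{eq:lattice},
$\kappa(PH)\ge c\,\Theta^\gamma/\log^2\Theta$.
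\end{theorem}

\begin{proof}
Take $g_i=\mathbf 1_{(0,1)}$ for all $i$. Factor $g=g'\otimes g''$ and
$F=F'\otimes F''$, where one prime refers to $(x_1,x_2)$ and two primes refer
to the other variables. Put $G'=F'\otimes g''-g$ and $G''=g'\otimes F''-g$.

We claim that $\|G'\|_*+\|G''\|_*\le CJs$. Fix $x_3,\dots,x_d$, and let
$\sigma$ be one of the $s^{-2}$ period squares in $(0,1)^2$. Its contribution
to $(G',u)$ is $s^2$ times the difference of the means of $u$ over the corner
square of side $\rho$ and over $\sigma$. Pass from $\sigma$ to the corner
square by halving the side $J$ times. By the Poincar\'e inequality in two
dimensions, each step changes the mean by at most
$C\|\nabla u\|_{L^2(\sigma)}$. Summing over $\sigma$ and integrating in the
other variables, the Cauchy--Schwarz inequality gives
$|(G',u)|\le CJs\|\nabla u\|$. The same argument bounds $G''$ if $d=4$, and
$G''=G_3$ if $d=3$. This proves the claim.

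Since the Kronecker factors of $P$ are symmetric, we may exchange $g''$ and
$F''$ in $\hat g^TP\hat F$. This gives
\[
  \hat g^TP\hat F=(\hat g+\hat G'')^TP\,(\hat g+\hat G').
\]
With $\delta=\max\{\|F\|_P,\|G'\|_P,\|G''\|_P\}$, we get
$\|g\|_P^2\le3\delta\|g\|_P+\delta^2$, and so $\|g\|_P\le4\delta$. By
Lemma~\ref{lem:green} and the claim,
$c\lambda_1\le16\delta^2\le C\lambda_NJ^2/K$. Finally, $J\le C\log\Theta$.
\end{proof}

\section{A preconditioner of optimal order with two solves}
\label{sec:two}

We again use~\eqref{eq:scales}, now with the smallest $t$ such that
$\Theta_t\ge\Theta$. The potential $V_2$ is arbitrary with
$0\le V_2\le\Theta$, and $K\asymp\Theta^\gamma$.

\subsection{Construction}

For $0\le j\le J$, consider the mesh of size $\ell_j=2^{-j}s$, so that
$\ell_J=\rho$. For each of its nodes $z\in\overline\Omega$, including boundary
nodes, let $\varphi_{j,z}$ be the multilinear hat function with
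$\varphi_{j,z}(z)=1$. Set
\[
  \omega_{j,z}=\{x\in\Omega:|x-z|_\infty<\ell_j\},\qquad
  \widehat\omega_{j,z}=\{x\in\Omega:|x-z|_\infty<3\ell_j\}.
\]
On each level these boxes have bounded overlap. We use the threshold
\[
  \tau=s^{d-2}=K\rho^{d-2}=\Theta_t\rho^d=2^{j(d-2)}\ell_j^{d-2}.
\]

\begin{definition}[Light, heavy and front nodes]
A node $(j,z)$ is \emph{light} if $\int_{\widehat\omega_{j,z}}V\le\tau$, and
\emph{heavy} otherwise. A \emph{parent} of $(j,z)$ is a node $(j-1,y)$ with
$\varphi_{j-1,y}(z)>0$. A \emph{front} node is a light node that lies on
level $0$ or has a heavy parent.
\end{definition}

Let $\eta_{j,z}=1$ for front nodes and $\eta_{j,z}=2^{(J-j)/2}$ for the other
light nodes. Let $H_0$ be the matrix of the separable form
\[
  a_0(w)=\int_\Omega\bigl(K|\nabla w|^2+(V_1+\Theta_t)\,w^2\bigr).
\]
The preconditioner is
\begin{equation}\label{eq:P}
  P=H_0^{-1}+\sum_{(j,z)}\frac{\varphi_{j,z}\varphi_{j,z}^T}{e_{j,z}},\qquad
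  e_{j,z}=2^{j/2}\ell_j^{d-2}+\eta_{j,z}\int_\Omega V\varphi_{j,z},
\end{equation}
where $\sum_{(j,z)}$ always runs over the light interior nodes of all levels.

The matrix $H_0^{-1}$ is a solve, and so is the whole multilevel sum. Indeed,
all levels together have at most $4L/\rho-1\le n$ interior hat functions per
axis. Take these as columns of each $T_i$, and fill the other columns with
zeros. Give the multiplier $1/e_{j,z}$ to each product $\varphi_{j,z}$ that
occurs in~\eqref{eq:P}, and zero to all other products. Hence $P\in\cP_2$.

\subsection{Condition number}

We need one geometric and one analytic lemma.

\begin{lemma}
\label{lem:front}
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item Every parent of a heavy node is heavy.
\item Each $x\in\Omega$ lies in $\omega_{j,z}$ for front nodes $(j,z)$ of at
  most two levels.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(j-1,y)$ is a parent of $(j,z)$, then $|y-z|_\infty\le\ell_j$. Thus
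$\omega_{j,z}\subset\omega_{j-1,y}\subset\widehat\omega_{j,z}
\subset\widehat\omega_{j-1,y}$, which gives (a).

For (b), let $j$ be the first level with a light node $z$ such that
$x\in\omega_{j,z}$. If there is none, no front box contains $x$. Let
$i\ge j+2$, let $x\in\omega_{i,z'}$, and let $(i-1,y)$ be a parent of
$(i,z')$. Every point of $\widehat\omega_{i-1,y}$ is within
$4\ell_{i-1}\le2\ell_j$ of $x$, so
$\widehat\omega_{i-1,y}\subset\widehat\omega_{j,z}$. All parents of $(i,z')$
are therefore light, and $(i,z')$ is not a front node.
\end{proof}

For $u\in X_h$, let $\bar u_{j,z}$ be the mean of $u$ over $\omega_{j,z}$ if
$z$ is an interior node, and let $\bar u_{j,z}=0$ if $z\in\partial\Omega$.
In the second case, $u$ vanishes on a face of $\omega_{j,z}$. Call a box $Q$
\emph{admissible} for $(j,z)$ if $\omega_{j,z}\subset Q\subset\Omega$ and its
sides are at most $12\ell_j$. The Poincar\'e and Friedrichs inequalities give
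\begin{equation}\label{eq:poincare}
  \|u-\bar u_{j,z}\|_{L^2(Q)}\le C\ell_j\|\nabla u\|_{L^2(Q)}
\end{equation}
for such boxes. We write $\cE(Q)=\int_Q(K|\nabla u|^2+Vu^2)$.

\begin{lemma}
\label{lem:mass}
If $Q$ is admissible for $(j,z)$, then
\[
  \bar u_{j,z}^2\,\min\Bigl\{\tau,\int_QV\Bigr\}\le C\,\cE(Q).
\]
\end{lemma}

\begin{proof}
Choose $0<\theta\le1$ so that $\theta\int_QV$ equals the minimum, and put
$v=u-\bar u_{j,z}$. Since $\bar u_{j,z}^2\le2u^2+2v^2$, it suffices to prove
that $\theta\int_QVv^2\le CK\int_Q|\nabla u|^2$.

For $V_2$, we have
$\|\theta V_2\|_{L^{d/2}(Q)}\le\Theta_t^{1-2/d}\tau^{2/d}=\Theta_t\rho^2=K$.
The H\"older and Sobolev inequalities and~\eqref{eq:poincare} give
\[
  \theta\int_QV_2v^2\le K\|v\|_{L^{2d/(d-2)}(Q)}^2\le CK\int_Q|\nabla u|^2 .
\]
For $V_1$, the trace inequality and~\eqref{eq:poincare} bound the integral of
$v^2$ over any slice of $Q$ with $x_i$ fixed by $C\ell_j\int_Q|\nabla u|^2$.
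The integral of $\theta f_i$ over the $i$-th side of $Q$ is at most
$\tau\ell_j^{1-d}$. Hence
$\theta\int_Qf_iv^2\le C\tau\ell_j^{2-d}\int_Q|\nabla u|^2$, and
$\tau\ell_j^{2-d}\le K$.
\end{proof}

\begin{theorem}[Two solves attain $\Theta^\gamma$]
\label{thm:two}
Under Assumption~I with $d\ge3$, the preconditioner~\eqref{eq:P} satisfies
$\kappa(PH)\le C\,\Theta^\gamma$.
\end{theorem}

\begin{proof}
We use the standard identity for additive preconditioners; see,
e.g.,~\cite{XuZikatanov}. If $P=\sum_iR_iB_i^{-1}R_i^T$ and $P$ and all $B_i$
are symmetric positive definite, then $u^TP^{-1}u$ is the minimum of
$\sum_iv_i^TB_iv_i$ subject to $\sum_iR_iv_i=u$. In our case,
\begin{equation}\label{eq:schwarz}
  b(u)=\min\Bigl\{a_0(w)+\sum_{(j,z)}e_{j,z}c_{j,z}^2:\
  u=w+\sum_{(j,z)}c_{j,z}\varphi_{j,z}\Bigr\}.
\end{equation}
We prove that $a\le Cb$ and $b\le CKa$.

\medskip\noindent\emph{Step 1: The bound $a\le Cb$.}
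Take any decomposition in~\eqref{eq:schwarz}. Let $v_j$ be its part on
level $j$, and let $v=\sum_jv_j$. Clearly $a(w)\le a_0(w)$. The
Cauchy--Schwarz inequality gives
\[
  \|\nabla v\|^2\le\Bigl(\sum_j2^{-j/2}\Bigr)\sum_j2^{j/2}\|\nabla v_j\|^2
  \le C\sum_{(j,z)}2^{j/2}\ell_j^{d-2}c_{j,z}^2 .
\]
By Lemma~\ref{lem:front}(b),
$\sum_{(j,z)}\varphi_{j,z}/\eta_{j,z}\le2+\sum_j2^{-(J-j)/2}\le6$ pointwise.
Hence $v^2\le6\sum_{(j,z)}\eta_{j,z}c_{j,z}^2\varphi_{j,z}$. Integrating
against $V$, we get $a(v)\le C\sum_{(j,z)}e_{j,z}c_{j,z}^2$, and so
$a(u)\le Cb(u)$.

\medskip\noindent\emph{Step 2: A decomposition.}
Given $u\in X_h$, define
\[
  u_j=\sum_{z:\ (j,z)\text{ light}}\bar u_{j,z}\varphi_{j,z},\qquad
  u_{-1}=0,\qquad c_{j,z}=(u_j-u_{j-1})(z),\qquad w=u-u_J .
\]
The coefficient $c_{j,z}$ vanishes at boundary nodes. It also vanishes at
heavy nodes, by Lemma~\ref{lem:front}(a). This decomposition is therefore
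allowed in~\eqref{eq:schwarz}. For a light interior node with $j\ge1$,
\[
  c_{j,z}=\bar u_{j,z}\sum_{y\text{ heavy}}\varphi_{j-1,y}(z)
  +\sum_{y\text{ light}}\varphi_{j-1,y}(z)\,(\bar u_{j,z}-\bar u_{j-1,y}),
\]
and $c_{0,z}=\bar u_{0,z}$. The first sum lies in $[0,1]$ and vanishes unless
$(j,z)$ is a front node. For a parent $y$, the difference
$\bar u_{j,z}-\bar u_{j-1,y}$ is the mean of $u-\bar u_{j-1,y}$ over
$\omega_{j,z}$. Applying~\eqref{eq:poincare} on $\omega_{j-1,y}$, we obtain
\begin{equation}\label{eq:coeff}
  c_{j,z}^2\le2\,\bar u_{j,z}^2\,\mathbf 1_{\{(j,z)\text{ front}\}}
  +C\ell_j^{2-d}\int_{\widehat\omega_{j,z}}|\nabla u|^2 .
\end{equation}

\noindent\emph{Step 3: The multilevel part.}
A light node has $\int V\varphi_{j,z}\le\tau=2^{j(d-2)}\ell_j^{d-2}$. The last
term of~\eqref{eq:coeff} thus contributes at most
\[
  C\sum_{j=0}^J\bigl(2^{j/2}+2^{(J-j)/2}\,2^{j(d-2)}\bigr)\|\nabla u\|^2
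  \le C\,2^{J(d-2)}\|\nabla u\|^2=CK\|\nabla u\|^2
\]
to $\sum e_{j,z}c_{j,z}^2$. Here we used $d-2\ge1$.

It remains to sum $e_{j,z}\bar u_{j,z}^2$ over the front nodes, where
$\eta_{j,z}=1$. Lemma~\ref{lem:mass} with $Q=\omega_{j,z}$ and
Lemma~\ref{lem:front}(b) give
\[
  \sum_{\text{front}}\bar u_{j,z}^2\int_\Omega V\varphi_{j,z}
  \le C\sum_{\text{front}}\cE(\omega_{j,z})\le C\,\cE(\Omega).
\]
On level $0$, we have
$\sum_z\ell_0^{d-2}\bar u_{0,z}^2\le Cs^{-2}\|u\|^2=CK\|u\|^2$. A front node
with $j\ge1$ has a heavy parent $y$, and Lemma~\ref{lem:mass} gives
$\tau\bar u_{j,z}^2\le C\,\cE(\widehat\omega_{j-1,y})$. Each node is a parent
of at most $3^d$ nodes, so
\[
  \sum_{\text{front},\ j\ge1}2^{j/2}\ell_j^{d-2}\bar u_{j,z}^2
  \le C\sum_{j\ge1}2^{j/2}\,2^{-j(d-2)}\,\cE(\Omega)\le C\,\cE(\Omega).
\]

\noindent\emph{Step 4: The separable part.}
The quasi-interpolant $\tilde u=\sum_z\bar u_{J,z}\varphi_{J,z}$, taken over
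all nodes of level $J$, satisfies the Cl\'ement estimate~\cite{Clement}
\[
  \|\nabla(u-\tilde u)\|^2+\rho^{-2}\|u-\tilde u\|^2\le C\|\nabla u\|^2 .
\]
This follows from $u-\tilde u=\sum_z\varphi_{J,z}(u-\bar u_{J,z})$
and~\eqref{eq:poincare}. Now
$w=u-\tilde u+\sum_{z\text{ heavy}}\bar u_{J,z}\varphi_{J,z}$. Since
$\Theta_t=K\rho^{-2}$ and $K\rho^{d-2}=\tau$, Lemma~\ref{lem:mass} with
$Q=\widehat\omega_{J,z}$ gives
\[
  K\|\nabla w\|^2+\Theta_t\|w\|^2
  \le CK\|\nabla u\|^2+C\sum_{z\text{ heavy}}\tau\,\bar u_{J,z}^2
  \le C\,\cE(\Omega).
\]
Jensen's inequality and Lemma~\ref{lem:mass} with $Q=\omega_{J,z}$ give
\[
  \int_\Omega V_1w^2\le2\int_\Omega Vu^2
  +2\sum_{z\text{ light}}\bar u_{J,z}^2\int_\Omega V\varphi_{J,z}
  \le C\,\cE(\Omega).
\]
Adding Steps 3 and 4, and using $\|u\|\le\|u\|_A$, we conclude that
$b(u)\le C\,\cE(\Omega)+CK\|u\|^2\le CKa(u)$.
\end{proof}

\begin{remark}[Cost]
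For fixed $k$, the multilevel sum in~\eqref{eq:P} can be applied in $O(N)$
operations by restriction and prolongation. The cost of $P$ is therefore that
of the solver in~\cite{LiuZhang} plus $O(N)$. Its setup needs the per-axis
eigendecompositions for $H_0$ and local integrals of $V$, and no linear system
with $H$. The two solves can also be merged into one with rectangular
transforms, by appending fewer than $4L/\rho$ columns to each $T_i$. The gap
between $\Theta^{1/2}$ and $\Theta^\gamma$ thus comes from requiring the
columns of $T_i$ to form a basis.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

Under Assumptions~I and~II, the linear dependence on $\|V_2\|_{L^\infty}$ in
the bound of~\cite{LiuZhang} cannot be improved by choosing another separable
operator. With other transforms and multipliers, the same solver attains the
optimal exponent $1/2$. For $d\ge3$, adding a second solve lowers the exponent
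to $(d-2)/(2d-2)$, and further solves leave it unchanged.

These are worst-case statements. We have not optimized the dependence of the
constants on $d$, and we have not tested the new preconditioners numerically.
We leave open the order of $\cK_r$ for $d=2$ and $r\ge2$, the effect of
multipliers of either sign for $d\ge5$, and lower bounds on PCG iteration
counts that hold for all sums of solves.

\begin{thebibliography}{99}

\bibitem{AntoineLevittTang}
{\sc X.~Antoine, A.~Levitt, and Q.~Tang}, {\em Efficient spectral computation
of the stationary states of rotating Bose--Einstein condensates by
preconditioned nonlinear conjugate gradient methods}, J. Comput. Phys., 343
(2017), pp.~92--109.

\bibitem{BPX}
{\sc J.~H. Bramble, J.~E. Pasciak, and J.~Xu}, {\em Parallel multilevel
preconditioners}, Math. Comp., 55 (1990), pp.~1--22.

\bibitem{CioranescuMurat}
{\sc D.~Cioranescu and F.~Murat}, {\em A strange term coming from nowhere}, in
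Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser,
1997, pp.~45--93.

\bibitem{Clement}
{\sc P.~Cl\'ement}, {\em Approximation by finite element functions using local
regularization}, RAIRO Anal. Num\'er., 9 (1975), pp.~77--84.

\bibitem{ConcusGolub}
{\sc P.~Concus and G.~H. Golub}, {\em Use of fast direct methods for the
efficient numerical solution of nonseparable elliptic equations}, SIAM J.
Numer. Anal., 10 (1973), pp.~1103--1120.

\bibitem{Fefferman}
{\sc C.~L. Fefferman}, {\em The uncertainty principle}, Bull. Amer. Math.
Soc., 9 (1983), pp.~129--206.

\bibitem{Horodecki}
{\sc M.~Horodecki, P.~Horodecki, and R.~Horodecki}, {\em Separability of mixed
states: necessary and sufficient conditions}, Phys. Lett. A, 223 (1996),
pp.~1--8.

\bibitem{KolevXuZhu}
{\sc T.~V. Kolev, J.~Xu, and Y.~Zhu}, {\em Multilevel preconditioners for
reaction-diffusion problems with discontinuous coefficients}, arXiv:1411.7092,
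2014.

\bibitem{KornhuberYserentant}
{\sc R.~Kornhuber and H.~Yserentant}, {\em Multilevel methods for elliptic
problems on domains not resolved by the coarse grid}, Contemp. Math., 180
(1994), pp.~49--60.

\bibitem{LiuZhang}
{\sc X.~Liu and X.~Zhang}, {\em A simple GPU-accelerated solver for the
Schr\"odinger operator with applications to ground states and Hamiltonian
simulation}, arXiv:2605.20491, 2026.

\bibitem{LynchRiceThomas}
{\sc R.~E. Lynch, J.~R. Rice, and D.~H. Thomas}, {\em Direct solution of
partial difference equations by tensor product methods}, Numer. Math., 6
(1964), pp.~185--199.

\bibitem{Noutsos}
{\sc D.~Noutsos, S.~Serra Capizzano, and P.~Vassalos}, {\em Matrix algebra
preconditioners for multilevel Toeplitz systems do not insure optimal
convergence rate}, Theoret. Comput. Sci., 315 (2004), pp.~557--579.

\bibitem{Peres}
{\sc A.~Peres}, {\em Separability criterion for density matrices}, Phys. Rev.
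Lett., 77 (1996), pp.~1413--1415.

\bibitem{SerraTyrtyshnikov}
{\sc S.~Serra Capizzano and E.~Tyrtyshnikov}, {\em Any circulant-like
preconditioner for multilevel matrices is not superlinear}, SIAM J. Matrix
Anal. Appl., 21 (2000), pp.~431--439.

\bibitem{Torrente}
{\sc P.~Torrente Badia, D.~P\'erez Garc\'ia, A.~Garcia-Saez, and
S.~Carignano}, {\em Factorized approximate inverse preconditioners in the
tensor train format}, arXiv:2611.03859, 2026.

\bibitem{VanLoanPitsianis}
{\sc C.~F. Van Loan and N.~Pitsianis}, {\em Approximation with Kronecker
products}, in Linear Algebra for Large Scale and Real-Time Applications,
Kluwer, 1993, pp.~293--314.

\bibitem{Voet}
{\sc Y.~Voet}, {\em Preconditioning techniques for generalized Sylvester
matrix equations}, arXiv:2307.07884, 2023.

\bibitem{XuZikatanov}
{\sc J.~Xu and L.~Zikatanov}, {\em The method of alternating projections and
the method of subspace corrections in Hilbert space}, J. Amer. Math. Soc., 15
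(2002), pp.~573--597.

\bibitem{ZhangMDS}
{\sc Xuejun Zhang}, {\em Multilevel Schwarz methods}, Numer. Math., 63 (1992),
pp.~521--539.

\end{thebibliography}

\end{document}
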